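# An exponentially small line search threshold for the MLSTT+ conjugate gradient method on convex quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang, Li and Cui introduced three least-squares-based three-term conjugate gradient (CG) methods: LSTT, LSTT+ and MLSTT+. On a strictly convex quadratic with exact line search, all three are the linear CG method. We determine, up to a constant factor, how many correct digits of the stepsize MLSTT+ needs to keep the worst-case bound of that method. Let the condition number $\kappa$ be large and the target relative objective error $\epsilon$ be small, let the dimension be unrestricted, and put $N_*=\sqrt\kappa\ln(1/\epsilon)$. If the strong Wolfe–Powell tolerance is at most $e^{-0.06N_*}$, then MLSTT+ needs $O(N_*)$ iterations. Conversely, for an absolute constant $K$, one relative stepsize error of size at most $e^{-N_*/K}$ can raise the count to $\Theta(\kappa\ln(1/\epsilon))$. Thus MLSTT+ requires $\Theta(\sqrt\kappa\ln(1/\epsilon))$ digits, whereas $O(\ln(\kappa/\epsilon))$ digits suffice for LSTT and LSTT+. We also find the exact exponent, $0.0578\ldots$, at which MLSTT+ can lose the orthogonality of consecutive gradients.

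**MSC:** 90C30; 65K05; 65F10

**Keywords:** Three-term conjugate gradient method; Strong Wolfe–Powell line search; Worst-case complexity; Lower bound; Stability

## 1 Introduction

We study the problem

$$\min_x f(x)=\tfrac12x^TAx,$$

where $A$ is symmetric positive definite with condition number at most $\kappa$. Every strictly convex quadratic has this form after a translation and the subtraction of a constant. Arithmetic is exact throughout.

A CG method takes steps $s_k=x_{k+1}-x_k=\alpha_kd_k$, beginning with $d_0=-g_0$, where $g_k=Ax_k$. Put $y_{k-1}=g_k-g_{k-1}$. The directions of Tang, Li and Cui [1] are

$$d_k=-g_k+\beta_kd_{k-1}-\frac{g_k^Td_{k-1}}{d_{k-1}^Ty_{k-1}}z_{k-1},\qquad 
\beta_k=\frac{g_k^Tz_{k-1}}{d_{k-1}^Ty_{k-1}}-\frac{g_k^Td_{k-1}}{\|d_{k-1}\|^2}.\tag{1}$$

There are three versions.

- *LSTT* takes $z_{k-1}=y_{k-1}$.
- *LSTT+* does the same, but restarts with $d_k=-g_k$ when $\beta_k\le0$.
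- *MLSTT+* keeps this restart rule and, following Wei, Yao and Liu [2], takes $z_{k-1}=g_k-\frac{\|g_k\|}{\|g_{k-1}\|}g_{k-1}$.

The strong Wolfe–Powell line search requires

$$f(x_{k+1})-f(x_k)\le\sigma_1g_k^Ts_k,\qquad |g_{k+1}^Td_k|\le\sigma|g_k^Td_k|.\tag{2}$$

Write $\alpha_k=(1-\rho_k)\alpha_k^*$, where $\alpha_k^*$ is the exact stepsize. For $0<\sigma_1<\sigma\le1/3$, the conditions (2) say precisely that $|\rho_k|\le\sigma$. A run with $|\rho_k|\le\sigma$ for all $k$ is said to have *tolerance* $\sigma$.

Global convergence is proved in [1], and MLSTT+ performs best in the experiments there. With tolerance zero, all three methods reduce to linear CG [3], so they reach $f(x_k)\le\epsilon f(x_0)$ in $O(N_*)$ iterations, where

$$\ell=\ln(1/\epsilon),\qquad N_*=\sqrt\kappa\,\ell .$$

We ask for which tolerances the convergence theorems of [1] can be strengthened to this bound.

Perturbed CG iterations have been studied from several sides. Crowder and Wolfe [4] and Powell [5] showed that a wrong initial direction can replace finite termination by linear convergence. The work of Paige [6] and Greenbaum [7] shows that the classical recurrences essentially keep the $\sqrt\kappa$ rate under polynomially small errors. Strakoš and Tichý [8] emphasized the role of local orthogonality. Karimi and Vavasis [9] proved the CG rate without Krylov optimality and suggested applying such arguments to perturbed methods. Lower bounds for CG-type methods with exact searches appear in [10, 11], but they use nonquadratic functions.

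These results do not cover the substitution that defines MLSTT+. We show that it multiplies a conjugacy error by about $1-\|g_k\|/\|g_{k-1}\|$ at each iteration, so oscillating gradient norms amplify the error. The largest possible amplification is governed by the constant

$$\vartheta=0.0578\ldots,\qquad\text{defined by}\quad \ln(4\vartheta)+1+8\vartheta=0.\tag{3}$$

For fixed $\eta>0$, large $\kappa$, small $\epsilon$ and unrestricted dimension, we prove the following.

1. Tolerance $e^{-(\vartheta+\eta)N_*}$ keeps consecutive gradients of MLSTT+ nearly orthogonal and preserves the CG bound. For LSTT and LSTT+, a fixed power of $\epsilon/\kappa$ suffices (Theorem 1).
2. Tolerance $e^{-(\vartheta-\eta)N_*}$ does not guarantee this orthogonality (Theorem 2).
3. For an absolute constant $K$, tolerance $e^{-N_*/K}$ allows $\Omega(\kappa\ell)$ iterations, even when only the first step is inexact (Theorem 3). This order is the worst possible for $\sigma\le1/3$ (Lemma 2).

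The threshold is exponentially small in $\sqrt\kappa$ even when $\epsilon$ is a fixed small constant. We know of no published threshold of this kind for a CG formula.

Section 2 collects the basic identities. Section 3 proves the upper bound, and Sect. 4 constructs the examples. Section 5 concludes.

## 2 The three methods on quadratic functions

In this section, we normalize the directions and identify the source of the instability. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants. The methods are invariant under positive scalings of $A$ and of $x_0$.

By [1, Lemmas 1 and 4], $g_k^Td_k\le-\|g_k\|^2$. While $g_k\neq0$, define

$$p_k=\frac{d_k}{-g_k^Td_k},\qquad E_k=\frac1{p_k^TAp_k},\qquad F_k=x_k^TAx_k,\qquad G_k=\|g_k\|^2 .$$

Then

$$g_k^Tp_k=-1,\quad g_{k+1}^Tp_k=-\rho_k,\quad s_k=(1-\rho_k)E_kp_k,\quad F_{k+1}=F_k-(1-\rho_k^2)E_k,\tag{4}$$

and $E_k\le F_k$. For $k\ge1$, put

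$$C_k=g_k^Tg_{k-1},\quad c_k=\frac{C_k}{\sqrt{G_kG_{k-1}}},\quad r_k=\sqrt{\frac{G_k}{G_{k-1}}},\quad m_k=\frac{C_k}{E_{k-1}},\quad \gamma_k=\frac{g_k^Tz_{k-1}}{G_k}.$$

Thus $\gamma_k=1-c_k$ for MLSTT+, and $\gamma_k=1-c_k/r_k$ for the other two methods. With $\rho=\rho_{k-1}$, formula (1) becomes

$$d_k=-g_k+\Big(\frac{\gamma_kG_k}{1-\rho}+\frac{\rho}{\|p_{k-1}\|^2}\Big)p_{k-1}+\frac{\rho}{1-\rho}z_{k-1}.\tag{5}$$

The coefficient of $p_{k-1}$ has the sign of $\beta_k$.

**Lemma 1** *Suppose that step $k-1$ of MLSTT+ is exact and $g_k\ne0$. Then $0<\gamma_k\le2$ and*

$$p_k=\gamma_kp_{k-1}-g_k/G_k.\tag{6}$$

*A step $s_k=Ep_k$ with $E>0$ is exact if and only if $C_{k+1}/E=\gamma_k(1-r_k)m_k$. In particular, an exact step gives*

$$m_{k+1}=\gamma_k(1-r_k)m_k.\tag{7}$$

*Proof* Since $g_k^Tp_{k-1}=0\ne g_{k-1}^Tp_{k-1}$, we have $c_k<1$. So there is no restart, and (5) gives (6). Next,

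$$C_{k+1}/E=G_k(1/E-1/E_k)+(G_kp_k+g_k)^TAp_k.\tag{8}$$

Using (6), $Ap_{k-1}=y_{k-1}/E_{k-1}$ and $p_{k-1}^Ty_{k-1}=1$, we obtain

$$(G_kp_k+g_k)^TAp_k=\frac{\gamma_kG_k\,p_k^Ty_{k-1}}{E_{k-1}}=\frac{\gamma_k\,g_k^T(z_{k-1}-y_{k-1})}{E_{k-1}}.\tag{9}$$

Finally, $z_{k-1}-y_{k-1}=(1-r_k)g_{k-1}$. □

For LSTT and LSTT+, the right side of (9) vanishes, so the error is not passed on. The next lemma limits how slow MLSTT+ can be.

**Lemma 2** *A run of MLSTT+ with tolerance $\sigma<1$ satisfies $F_n\le F_0\exp(-(1-\sigma^2)n/(36\kappa))$.*

*Proof* Assume $I\preceq A\preceq\kappa I$ and $g_n\ne0$. We have

$$\|z_{k-1}\|\le2\|y_{k-1}\|\le2(1-\rho_{k-1})\sqrt{\kappa E_{k-1}},$$

as well as $|\rho_{k-1}|\le\|g_k\|\|p_{k-1}\|$ and $\kappa E_{k-1}\|p_{k-1}\|^2\ge1$. So (5) yields $\|d_k\|\le6\sqrt{\kappa E_{k-1}}\|p_{k-1}\|\|g_k\|$, which also holds at a restart. Therefore

$$G_k\|p_k\|^2\le\frac{36\kappa E_{k-1}}{G_{k-1}}\,G_{k-1}\|p_{k-1}\|^2 .$$

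Since $G_0\|p_0\|^2=1\le G_n\|p_n\|^2$, the arithmetic–geometric mean inequality gives $\sum_{k<n}E_k/G_k\ge n/(36\kappa)$. The claim follows from (4) and $G_k\ge F_k$. □

## 3 Convergence analysis for accurate line searches

In this section, we bound the product of the factors $1-r_k$ in (7). We begin with a result of Paige [6]. We include his argument, adapted to the hypotheses needed here.

**Lemma 3** *Let $A$ be symmetric and $v_0,\dots,v_n$ be unit vectors. Suppose that $\delta>0$, $b_0=0$ and, for $0\le k<n$,*

$$\|Av_k-b_kv_{k-1}-a_kv_k-b_{k+1}v_{k+1}\|\le\delta,\qquad|b_{k+1}v_k^Tv_{k+1}|\le\delta .$$

*Let $T_k$ be the symmetric tridiagonal matrix with diagonal $a_0,\dots,a_{k-1}$ and off-diagonal $b_1,\dots,b_{k-1}$. Then the eigenvalues of $T_n$ lie within $14n^3\delta$ of $[\lambda_{\min}(A),\lambda_{\max}(A)]$.*

*Proof* Let $V_k=(v_0,\dots,v_{k-1})$, and let $e$ denote the last coordinate vector. Then $AV_k=V_kT_k+b_kv_ke^T+\Delta$, where the columns of $\Delta$ have norm at most $\delta$.

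Let $U$ be the strictly upper triangular part of $V_k^TV_k$. The matrix $T_kU-UT_k-b_kV_k^Tv_ke^T$ is upper triangular, and its entries have modulus at most $2\delta$. Above the diagonal this follows from the symmetry of $V_k^TAV_k$, and on the diagonal from the second hypothesis. Hence each unit eigenvector $u$ of $T_k$ satisfies

$$|b_k(e^Tu)\,v_k^TV_ku|\le2n\delta.\tag{10}$$

Let $\theta_k=\lambda_{\max}(T_k)$, with unit eigenvector $u=(u_0,\dots,u_{k-1})$. Suppose that $k=1$ or $\theta_k-\theta_{k-1}>8n^2\delta$. For $1\le i<k$, the first $i$ entries of $u$ form the vector $u^{(i)}=b_iu_i(\theta_kI-T_i)^{-1}e$. Expanding in eigenvectors of $T_i$ and using (10), we get $|v_i^TV_iu^{(i)}|\le|u_i|/4$. So

$$\|V_ku\|^2=1+2\sum_iu_iv_i^TV_iu^{(i)}\ge\tfrac12 .$$

By (10) again, $|(V_ku)^T(A-\theta_kI)V_ku|\le3n\delta$, and thus $\theta_k\le\lambda_{\max}(A)+6n\delta$. Induction on $k$ gives the upper bound. The lower bound follows on replacing $A$ by $-A$. □

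For the rest of this section, $I\preceq A\preceq\kappa I$, $F_0=1$ and $Q=\kappa/\epsilon$. Terms $o(1)$ tend to zero as $\min(\kappa,1/\epsilon)\to\infty$. Note that $\ln Q=o(N_*)$, and that $\epsilon\le G_k\le\kappa$ whenever $F_k>\epsilon$.

**Lemma 4** *There is an absolute constant $K_0$ with the following property. Suppose that $1\le n\le N_*$, $F_n>\epsilon$ and, for $1\le k\le n$,*

$$\max\big\{|\rho_{k-1}|,\ |c_k|,\ \|p_k-p_{k-1}+g_k/G_k\|\big\}\le Q^{-K_0}.$$

*Then $n\le(\frac14+o(1))N_*$ and*

$$\prod_{k=i}^{i'}|1-r_k|\le e^{(\vartheta+o(1))N_*}\qquad(1\le i\le i'\le n).\tag{11}$$

*Proof* By summation, $\|p_k\|\le Q^{O(1)}$, and so $1/E_k\le Q^{O(1)}$. Write $\approx$ for equality up to an error $Q^{O(1)-K_0}$. We have $g_k/G_k\approx p_{k-1}-p_k$, with $p_{-1}=0$, and $Ap_k\approx(g_{k+1}-g_k)/E_k$. Hence Lemma 3 applies to $v_k=g_k/\|g_k\|$ with $T_n=Y^TY$, where $Y$ is the $n\times n$ upper bidiagonal matrix with entries

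$$Y_{kk}=\sqrt{G_k/E_k},\qquad Y_{k,k+1}=-\sqrt{G_{k+1}/E_k}.$$

For large $K_0$, the spectrum of $Y^TY$ lies in $[1-1/Q,\kappa+1/Q]$. We test both ends of this interval, using

$$\sum_{k<n}\frac{\sqrt{F_k}-\sqrt{F_{k+1}}}{\sqrt{F_k}+\sqrt{F_{k+1}}}=\sum_{k<n}\tanh\Big(\frac14\ln\frac{F_k}{F_{k+1}}\Big)\le\frac\ell4.\tag{12}$$

First, apply $Y^T$ to the vector with entries $(-1)^k\sqrt{E_k}/(\sqrt{F_k}+\sqrt{F_{k+1}})$. For $k\ge1$, entry $k$ of the image has modulus at least $\sqrt{G_k/F_{k-1}}$. By (4) and (12),

$$\sum_{k=1}^{n-1}\frac{G_k}{F_{k-1}}\le\Big(\frac14+o(1)\Big)\kappa\ell.\tag{13}$$

Second, apply $Y$ to the vector with entries $(\sqrt{F_k}-\sqrt{F_n})/\sqrt{G_k}$. This gives

$$\sum_{k<n}(\sqrt{F_k}-\sqrt{F_n})^2/G_k\le(\tfrac14+o(1))\ell.$$

To remove $F_n$, we use approximate forms of two identities from [3]. From (4),

$$\|p_k\|^2\approx\|p_{k-1}\|^2+\frac1{G_k},\qquad 
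p_k^Tx_k\approx p_{k-1}^Tx_{k-1}+(F_{k-1}-F_k)\|p_{k-1}\|^2-\frac{F_k}{G_k}.$$

Summing, we find $\|p_n\|^2\approx\sum_{k\le n}1/G_k$ and $p_n^Tx_n+F_n\|p_n\|^2\approx0$. Since $\|x_n\|^2\le F_n$, it follows that $F_n\sum_{k\le n}1/G_k\le4$. Minkowski's inequality now gives

$$\sum_{k<n}\frac{F_k}{G_k}\le\Big(\frac14+o(1)\Big)\ell.\tag{14}$$

For $2\le k<n$, put $t_k=\sqrt{F_k/F_{k-2}}\le1$. Then $\sum\ln(1/t_k)\le\ell$ and

$$r_k=\sqrt{\frac{G_k}{F_{k-1}}}\sqrt{\frac{F_{k-1}}{G_{k-1}}},\qquad\frac{t_k}{r_k}=\sqrt{\frac{G_{k-1}}{F_{k-2}}}\sqrt{\frac{F_k}{G_k}} .$$

By (13), (14) and the Cauchy–Schwarz inequality,

$$\sum_{k=2}^{n-1}t_k\Big(r_k+\frac1{r_k}\Big)\le\Big(\frac12+o(1)\Big)N_*.\tag{15}$$

The bound on $n$ follows from $r_k+1/r_k\ge2$ and $1\le t_k+\ln(1/t_k)$.

Finally, use $\ln x\le\lambda x-1-\ln\lambda$ with $x=(1-r_k)^2/r_k$ and $\lambda=4\vartheta t_k$. In view of (3), this gives

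$$\ln|1-r_k|\le\tfrac12\ln r_k+2\vartheta t_k(r_k+1/r_k)+\ln(1/t_k).$$

The terms $\ln r_k$ telescope to $O(\ln Q)$. The factors with $k=1$ and $k=n$ are at most $Q$. So (15) implies (11). □

We can now prove the upper bound.

**Theorem 1** *There is an absolute constant $K_1$ such that the following holds for every $\eta>0$, provided that $\kappa$ and $1/\epsilon$ are sufficiently large in terms of $\eta$. Consider*

*(a) a run of MLSTT+ with tolerance $\sigma=e^{-(\vartheta+\eta)N_*}$, or*

*(b) a run of LSTT or LSTT+ with tolerance $\sigma=(\epsilon/\kappa)^{K_1}$.*

*Then $f(x_k)\le\epsilon f(x_0)$ for some $k\le(\frac14+\eta)N_*$. In case (a), moreover, $|c_k|\le e^{-\eta N_*/2}$ as long as $f(x_k)>\epsilon f(x_0)$.*

*Proof* Put $\delta=e^{-\eta N_*/2}$ in case (a) and $\delta=\sqrt\sigma$ in case (b). Assume inductively that $n\le N_*$, $F_n>\epsilon$, and $|c_k|\le\delta$ for $1\le k\le n$. This holds for $n=0$.

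We have $|\gamma_k-1|\le Q\delta$ and $1/\|p_{k-1}\|^2\le G_{k-1}\le\kappa$. An induction on $k\le n$ using (5) shows that no restart occurs, that $\|p_k\|\le2(k+1)/\sqrt\epsilon$, and that

$$\|p_k-\gamma_kp_{k-1}+g_k/G_k\|\le Q^{O(1)}\sigma.\tag{16}$$

Thus Lemma 4 applies when $n\ge1$, provided in case (b) that $K_1$ is large. In particular, $n+1\le(\frac14+o(1))N_*$.

By (4) and (16), the computation (8)–(9) holds with errors $Q^{O(1)}\sigma$. Hence, for $1\le k\le n$,

$$\big|m_{k+1}-\gamma_k\,g_k^T(z_{k-1}-y_{k-1})/E_{k-1}\big|\le Q^{O(1)}\sigma .$$

Also $|m_1|=|\rho_0|G_0/E_0\le Q^{O(1)}\sigma$. In case (b), we conclude that $|m_{n+1}|\le Q^{O(1)}\sigma$. In case (a), the main term is $\gamma_k(1-r_k)m_k$, and any product of distinct $\gamma_k$ is at most $(1+\delta)^n\le2$. So (11) gives $|m_{n+1}|\le\sigma e^{(\vartheta+o(1))N_*}$.

If $F_{n+1}>\epsilon$, then in both cases $|c_{n+1}|\le|m_{n+1}|/\epsilon\le\delta$. This completes the induction. □

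## 4 Two lower bounds for the MLSTT+ method

In this section, we first construct runs that amplify one error at the largest rate allowed by (11). We then use the amplified error to steer MLSTT+ into a slow cycle.

### 4.1 Amplification of a single error

Let $R>1$ solve $R+1/R=2+1/(4\vartheta)$, so that $R=6.15\ldots$. For $\mu>0$, define $\psi>0$ by

$$\cosh^2\psi=(1+2R^2\mu)(1+2\mu).$$

Then $\psi\sim\sqrt{2(1+R^2)\mu}$ as $\mu\to0$.

**Lemma 5** *There is an absolute constant $\delta_0>0$ with the following property. Let $0<\mu\le\delta_0$ and $\Lambda\ge2$, and let $n\ge4$ be even. There is a diagonal matrix $B$ of order $O(n+\mu^{-1/2})$, with spectrum in $[\mu,\mu+\frac12(1+R^{-2})]\subset(0,1]$, for which the following holds with $A=\operatorname{diag}(B,\Lambda)$.*

*For each $(\delta,t)\in[0,\delta_0]^2$, MLSTT+ has a run $x_0,\dots,x_n$, depending continuously on $(\delta,t)$, with these properties.*

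*(a) We have $\rho_1=\dots=\rho_{n-1}=0$ and $|\rho_0|\lesssim(4\vartheta+O(\sqrt\mu))^{n/2}\le2^{-n}$.*

*(b) Write $g_k=(h_k,\xi_k)$, where $\xi_k$ is the last coordinate. Then*

$$\|h_{n-1}\|\asymp\|h_n\|\asymp E_{n-1}\asymp1,\quad C_n\asymp\delta,\quad\xi_n=t\sqrt\Lambda,\quad|\xi_{n-1}|\lesssim t/\sqrt\Lambda .$$

*The distance from $Bh_n$ to $Z=\operatorname{span}\{h_{n-1},h_n\}$ is $\gtrsim1$. If $t=0$, then all $\xi_k$ vanish.*

*(c) For a spectral projector $\Pi$ of $A$ belonging to eigenvalues in $[\mu,2\mu]$,*

$$\mu\|\Pi x_n\|^2\gtrsim e^{-2n\psi}F_0,\qquad\|\Pi s_{n-1}\|\lesssim\sqrt\mu\,\|\Pi x_n\| .$$

*Proof* We prescribe a polynomial iteration, find the inner products that make it a run of MLSTT+, and then realize those inner products.

*Step 1: the iteration.* Put $\nu_k=4R^2$ for even $k$ and $\nu_k=4$ for odd $k$. Define polynomials in $\lambda$ by

$$\pi_0=1,\qquad\pi_1=\chi:=1-2R^2(\lambda-\mu),\qquad\pi_{k+1}+\pi_{k-1}=(2-\nu_k(\lambda-\mu))\pi_k.\tag{17}$$

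If $\chi^2+(R^2-1)\chi=R^2\cos^2\phi$, then

$$\pi_k=\cos k\phi\quad(k\text{ even}),\qquad\pi_k=\chi\,\frac{\cos k\phi}{\cos\phi}\quad(k\text{ odd}).\tag{18}$$

Let $P_k=\pi_k(0)$. Taking $\phi=\mathrm i\psi$ shows that $P_k>0$, $P_{k+1}/P_k=1+O(\sqrt\mu)$ and $P_n\le e^{n\psi}$.

Set $x_k=\pi_k(A)x_0/P_k$. By (17), $s_0=-\tau_0g_0$ and $s_k=b_ks_{k-1}-\tau_kg_k$ for $k\ge1$, where

$$\tau_0=2R^2/P_1,\qquad\tau_k=\nu_kP_k/P_{k+1},\qquad b_k=P_{k-1}/P_{k+1}.$$

*Step 2: the required inner products.* We require $G_0=1$ and $C_1=\rho$, where $\rho$ is small. Then $\rho_0=\rho$, and (5) reads

$$(1-\rho)d_1=-(1-2\rho)g_1-(G_1+\rho-\rho^2)g_0 .$$

Also $s_1=-\tau_1(g_1+\beta g_0)$, with $\beta=b_1\tau_0/\tau_1=R^2/(2P_1^2)$. We further require

$$G_1=\beta(1-2\rho)-\rho+\rho^2,\qquad C_2=\rho\big(b_1(2+\beta-\rho)-\beta\big).\tag{19}$$

The first equation excludes a restart and makes $s_1$ a positive multiple of $d_1$. Since $g_2^Tg_0=\rho+s_1^T(g_0-g_1)/\tau_0$, the second equation says that $g_2^Ts_1=0$. So step 1 is exact, and $E_1=-g_1^Ts_1=\tau_1(G_1+\beta\rho)$.

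By Lemma 1, the steps $2\le k<n$ are exact MLSTT+ steps if

$$E_k=\tau_kG_k,\qquad(1-c_k)E_k=b_kE_{k-1},\qquad C_{k+1}=b_k(1-r_k)C_k .$$

In terms of $\hat G_k=P_k^2G_k$, $\hat C_k=P_{k-1}P_kC_k$ and $\hat E_k=P_kP_{k+1}E_k$, these equations are

$$\hat E_k=\nu_k\hat G_k,\qquad(1-c_k)\hat E_k=\hat E_{k-1},\qquad\hat C_{k+1}=(1-r_k)\hat C_k.\tag{20}$$

The first two give a quadratic equation for $\hat G_k^{1/2}$ with exactly one positive root. Thus (19)–(20) define target values $\hat G_0,\dots,\hat G_{n-1}$ and $\hat C_1,\dots,\hat C_n$ that are continuous in $\rho$.

For $\rho=0$, we get $\hat C_k=0$ and $\hat G_k=\hat G_k^0$. Here $\hat G^0_0=1$, $\hat G^0_k=R^2/2$ for odd $k$, and $\hat G^0_k=1/2$ for even $k\ge2$. For $k\ge2$, the corresponding ratios $r_k^0$ alternate between $1/R+O(\sqrt\mu)$ and $R+O(\sqrt\mu)$. Hence

$$|(1-r^0_k)(1-r^0_{k+1})|=1/(4\vartheta)+O(\sqrt\mu)>4 .$$

Put $\Gamma_k=\prod_{i=2}^{k-1}(1-r_i^0)$ and choose $\rho=\delta/\Gamma_n$. This gives (a), and $|\rho\Gamma_k|\lesssim\delta2^{k-n}$.

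By (19), $\hat C_2=(2+O(\delta+\sqrt\mu))\rho$. Suppose that $|\hat C_i|\le3|\rho\Gamma_i|$ for $2\le i\le k$. Then (20) gives $\hat E_i=\hat E_{i-1}(1+O(|\hat C_i|))$, so that $\hat G_i-\hat G_i^0$ and $r_i-r_i^0$ are $O(\delta2^{i-n})$. These errors have sum $O(\delta)$, and therefore $\hat C_{k+1}=(2+O(\delta+\sqrt\mu))\rho\Gamma_{k+1}$. By induction,

$$\hat G_k-\hat G^0_k=O(\delta2^{k-n}),\qquad\hat C_k=O(\delta2^{k-n}),\qquad\hat C_n\asymp\delta.\tag{21}$$

*Step 3: realization.* We need $g_0$ such that

$$\|\pi_k(A)g_0\|^2=\hat G_k\quad(0\le k<n),\qquad g_0^T\pi_{k-1}(A)\pi_k(A)g_0=\hat C_k\quad(1\le k\le n).\tag{22}$$

Choose $\xi_0=t\sqrt\Lambda/\pi_n(\Lambda)$. By (17), $|\pi_{k+1}(\Lambda)|\ge\Lambda|\pi_k(\Lambda)|$. So the last coordinate contributes $O(t^22^{k-n})$ to each equation of index $k$.

Let $M=\lceil10(n+\mu^{-1/2})\rceil$. Take the angles $\phi=(2i-1)\pi/(4M)$ for $1\le i\le M$, and write $\langle\cdot\rangle$ for the average over them. Then $\langle\cos2k\phi\rangle=0$ for $0<k<2M$. For each angle, the equation preceding (18) has two roots, which satisfy

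$$\cos^2\phi\le\chi_+<1,\qquad1-\chi_+\asymp\phi^2,\qquad-R^2<\chi_-<1-R^2 .$$

Let $B$ have the $2M$ eigenvalues $\mu+(1-\chi_\pm)/(2R^2)$. We choose the squares $W_\pm$ of the corresponding nonnegative coordinates of $h_0$ by

$$W_++W_-=\frac{S(\phi)}M,\qquad W_+\chi_++W_-\chi_-=\frac{D(\phi)\cos^2\phi}M,$$

where

$$S=S_0+2\sum_{k=1}^{n-1}S_k\cos2k\phi,\qquad D=2\sum_{k=1}^nD_k\cos2k\phi .$$

Since $|\chi_\pm|\ge\cos^2\phi$, the condition $|S-1|+|D|\le1/2$ puts each weight between $1/2$ and $3/2$ times its positive value for $(S,D)=(1,0)$.

Put $D_0=0$. By (18), the block $B$ contributes the following amounts to (22):

- $S_0$ to $\hat G_0$;
- $\langle S\cos^2k\phi\rangle=\frac12(S_0+S_k)$ to $\hat G_k$, for even $k\ge2$;
- $\langle(R^2S-(R^2-1)D)\cos^2k\phi\rangle=\frac{R^2}2(S_0+S_k)-\frac{R^2-1}2D_k$ to $\hat G_k$, for odd $k$;
- $\langle D\cos\phi\cos((k-1)\phi)\cos k\phi\rangle=\frac14(D_1+D_{k-1}+D_k)$ to $\hat C_k$.

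So (22) is a triangular linear system, which we solve first for the $D_k$ and then for the $S_k$. By (21), we have $S_0-1=O(t^22^{-n})$ and $D_k,S_k=O((\delta+t^2)2^{k-n})$ for $k\ge1$. Hence $|S-1|+|D|\le1/2$ when $\delta_0$ is small. The required $g_0$ therefore exists and is continuous in $(\delta,t)$.

*Step 4: the final state.* Multiply the whole run by $P_n$. For the weights given by $(S,D)=(1,0)$, the polynomials $\pi_{n-1},\pi_n,\pi_{n+1}$ are orthogonal and have norms $\asymp1$. Our weights are comparable to these. Together with (17), (20) and (21), this proves (b).

Let $\Pi$ project onto the coordinates belonging to $\chi_+$ with $\phi\le\sqrt\mu$. There are $\asymp M\sqrt\mu$ of them. For each one, the eigenvalue lies in $[\mu,2\mu]$, $W_+\asymp1/M$, and $\pi_k=\cos k\phi+O(\mu)$. The angles $n\phi$ start at most $\pi/40$ from zero and are equally spaced by at most $\pi/20$. So a fixed proportion of them have $\cos^2n\phi\ge1/4$. It follows that

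$$\|\Pi g_n\|^2\asymp\sqrt\mu,\qquad\|\Pi(g_n-g_{n-1})\|^2\lesssim\mu^{3/2}.$$

Finally, $F_0\lesssim P_n^2\langle(\mu+\phi^2)^{-1}\rangle\lesssim e^{2n\psi}\mu^{-1/2}$. These estimates prove (c). □

The lemma shows at once that $\vartheta$ is the exact exponent for the loss of orthogonality.

**Theorem 2** *There is an absolute constant $K_2$ such that the following holds for every $\eta\in(0,\vartheta)$, provided that $\kappa$ and $1/\epsilon$ are sufficiently large in terms of $\eta$. On some quadratic with condition number at most $\kappa$ and dimension $O(N_*)$, MLSTT+ has a run with*

$$|\rho_0|\le e^{-(\vartheta-\eta)N_*},\qquad\rho_k=0\quad(k\ge1),$$

*in which $c_n\ge1/K_2$ at an index $n$ with $f(x_n)>\epsilon f(x_0)$.*

*Proof* Apply Lemma 5 with $\delta=\delta_0$, $t=0$ and $\mu=(1+R^{-2})/(2(\kappa-1))$, and delete the last coordinate. Then $\psi=(1+o(1))(R+1/R)/\sqrt\kappa$.

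Let $n$ be the largest even integer with $2n\psi\le\ell-\sqrt\ell$. Parts (b) and (c) give $c_n\gtrsim\delta_0$ and $F_n>\epsilon F_0$. By (3), $\ln(1/(4\vartheta))=4\vartheta(R+1/R)$. So part (a) gives $\ln(1/|\rho_0|)\ge(\vartheta-o(1))N_*$. □

### 4.2 Slowdown to the steepest descent rate

We now continue the runs of Lemma 5 with exact steps. Write $g=(h,\xi)$, $p=(w,q)$ and $\|w\|_B^2=w^TBw$, and recall that $B\preceq I$. By Lemma 1, an exact step maps the state $(g,p)$ to $(g_+,p_+)$, where

$$E=\frac1{\Lambda q^2+\|w\|_B^2},\quad g_+=g+EAp,\quad p_+=\gamma p-\frac{g_+}{\|g_+\|^2},\quad\gamma=1-\cos\angle(g,g_+).\tag{23}$$

We also use this map for states that do not satisfy $g^Tp=-1$. Put

$$X=|\xi|/\|h\|,\qquad u=1+\xi q,\qquad\omega=\|h\|\|w\|_B .$$

We call $(X,u)$ the *position* of the state. From (23),

$$u_+=\gamma\xi_+q+\frac1{1+X_+^2},\qquad\omega_+\le\gamma\omega\frac{\|h_+\|}{\|h\|}+\frac1{1+X_+^2}.\tag{24}$$

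For $X,X_+\ge1$, the definition of $\gamma$ gives

$$\gamma=\begin{cases}2-O(X^{-2}+X_+^{-2}),&\xi\xi_+<0,\\[2pt] \frac12X^{-2}+O(X^{-4}+X_+^{-1}),&\xi\xi_+>0.\end{cases}\tag{25}$$

In the cycle that we construct, $\xi$ changes sign for $j$ steps, while $u$ doubles from about $2^{-j}$ to about $1$. Then $\xi$ keeps its sign for one step, and $u$ returns to about $2^{-j}$. The cycle is unstable, so we use $\delta$ and $t$ to stay on it.

Let $j$ be a large integer. In this subsection, $o(1)$ and $\sim$ refer to $j\to\infty$, uniformly in $n$ and $\mu$. Put

$$H_l=2^{l(l+1)/2+j/2},\qquad\sqrt\Lambda=2^{2j/5}H_{2j}\ge2^{2j^2}.$$

Define the rectangles

$$\begin{aligned}
\mathcal P&=\{(X,u):\ j^{-2}\le X/H_{2j}\le j^2,\ \ j^{-1}\le4^ju\le j\},\\
\mathcal B_l&=\{(X,u):\ j^{-1}\le X/H_l\le j,\ \ |2^lu-1|\le j^{-1}\}\qquad(l=j,\,2j),\\
\mathcal A&=\{(X,u):\ \tfrac12\le2^{-j/2}X\le1,\ \ j^{-2}\le2^{j(j+1)/2}(u-1)\le j^2\}.
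\end{aligned}$$

**Lemma 6** *Let $j$ be large. For $(\bar X,\bar u)\in\mathcal P$, define $\delta,t>0$ by $\delta t\sqrt\Lambda=\bar X$ and $\delta^4t^6=\bar u$. Continue the run of Lemma 5 with exact steps. Then*

$$X_{n+3}\asymp\bar X,\qquad u_{n+3}\asymp\bar u,\qquad\omega_{n+3}\le2^{j-1}u_{n+3}.$$

*For $n-1\le k\le n+2$, the numbers $E_k$, $G_k$ and $\|h_{k+1}\|$ lie between positive constants depending only on $j$.*

*Proof* Both $\delta$ and $t$ equal $2^{-j/5}j^{O(1)}$. So Lemma 5 applies, and $\Lambda^{-1}$ is smaller than any fixed power of $\delta t$. Part (b) of that lemma and $y_{n-1}=E_{n-1}Ap_{n-1}$ give

$$m_n\asymp\delta,\qquad q_{n-1}=O(t/\sqrt\Lambda),\qquad\|w_{n-1}\|_B\lesssim1,\qquad Bw_{n-1}\in Z .$$

Put $\bar w=w_{n-1}-h_n/\|h_n\|^2$. Then

$$1\lesssim\operatorname{dist}(B\bar w,Z)\le\|\bar w\|_B\lesssim1.\tag{26}$$

*Step $n$.* Since $r_n\asymp t\sqrt\Lambda$, we have $c_n=o(1)$. By (6), $q_n\sim-1/\xi_n$ and $\|w_n-w_{n-1}\|_B=o(1)$. So $E_n\sim t^2$ and $h_{n+1}=h_n+o(1)$. By (7), $-m_{n+1}\asymp\delta t\sqrt\Lambda$. From $\xi_n\xi_{n+1}=m_{n+1}E_n+O(1)$, we obtain $|\xi_{n+1}|\asymp\delta t^2$.

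*Step $n+1$.* Now $c_{n+1}=o(1)$ and $r_{n+1}=o(1)$. Therefore

$$m_{n+2}\sim m_{n+1},\qquad q_{n+1}\sim-\xi_{n+1}/\|h_n\|^2,\qquad\|w_{n+1}-\bar w\|_B=o(1).$$

So $E_{n+1}\sim1/(\Lambda q_{n+1}^2)=o(1)$. It follows that $h_{n+2}=h_n+o(1)$, $\xi_{n+2}q_{n+1}\sim1$ and $|\xi_{n+2}|\asymp1/(\delta t^2)$.

*Step $n+2$.* Again $c_{n+2}=o(1)$. So (6) gives $\xi_{n+2}q_{n+2}=o(1)$ and $\|w_{n+2}-\bar w\|_B=o(1)$. By (7), $m_{n+3}$ is positive and $m_{n+3}\asymp\sqrt\Lambda/t$. Omitting the index $n+2$ on the right, we also have

$$m_{n+3}=G\,p^TAp+g^TAp=\Lambda\xi q\Big(1+\frac G{\xi^2}\,\xi q\Big)+O(G).$$

Hence $q_{n+2}$ has the sign of $\xi_{n+2}$, and $|q_{n+2}|\asymp\delta t/\sqrt\Lambda$. Now (26) yields $E_{n+2}\asymp1$ and $\|h_{n+3}\|\asymp1$. Moreover, $\xi_{n+3}\sim E_{n+2}\Lambda q_{n+2}$ has the sign of $\xi_{n+2}$ and has modulus $\asymp\delta t\sqrt\Lambda$.

By (25), $\gamma_{n+3}\asymp\delta^2t^4$. Then (24) gives $u_{n+3}\asymp\delta^4t^6$ and

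$$\omega_{n+3}/u_{n+3}\lesssim(\delta t)^{-2}\le j^42^{4j/5}.$$

The last assertion of the lemma is contained in these estimates. □

By a *passage* from $\mathcal B_l$ we mean $l$ applications of (23) to a state with position in $\mathcal B_l$. A passage from $\mathcal A$ consists of one application.

**Lemma 7** *Let $j$ be large. Consider a passage from $\mathcal A$ or $\mathcal B_j$ that starts with $\omega\le2^ju$, or a passage from $\mathcal B_{2j}$ that starts with $\omega\le2^{j-1}u$. Then the passage is well defined, and $\omega\le2^ju$ holds throughout. Its initial position $(X,u)$ and final position $(X',u')$ satisfy*

$$\begin{aligned}
X'&\asymp2^{j/2}X/H_l,&u'&=2^lu+O(2^{-j/2})&&\text{from }\mathcal B_l,\\
X'&\sim X/(u-1),&u'&\sim1/(2X^2)&&\text{from }\mathcal A.
\end{aligned}\tag{27}$$

*At every step, $X$, $X_+$, $u$, $u_+$, $E/\|h\|^2$ and $\|h_+\|/\|h\|$ lie between positive constants depending only on $j$. Every step of a passage from $\mathcal A$ or $\mathcal B_j$ also satisfies*

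$$\gamma u\,\frac{\|h_+\|^2}{\|h\|^2}\le u_+-\frac1{2(1+X_+^2)}.\tag{28}$$

*Proof* First consider one step from a state with $0<u\le2$, $u\ne1$ and $\omega\le2^ju$. Suppose that

$$\zeta:=\frac{4^juX^2}{\Lambda(1-u)^2}$$

is small. Since $E\le1/(\Lambda q^2)$ and $q=(u-1)/\xi$, we have $E\|w\|_B^2\le\zeta u$ and $\|h_+-h\|\le\zeta\|h\|$. Also $\xi_+q=u-E\|w\|_B^2$. Thus $\xi_+/\xi$ has the sign of $u-1$, and

$$X_+=\frac{uX}{|1-u|}(1+O(\zeta)),\qquad u_+=\gamma u(1+O(\zeta))+\frac1{1+X_+^2}.\tag{29}$$

We also have $E/\|h\|^2=(1+O(\zeta))X^2/(\Lambda(1-u)^2)$. By (24),

$$\omega_+/u_+\le\max\{1,(1+O(\zeta))\,\omega/u\}.\tag{30}$$

Suppose in addition that $\zeta(1+X_+^2)=o(1)$. Then (29) and $\gamma u\le4$ give

$$\gamma u(1+\zeta)^2\le u_+-\tfrac12(1+X_+^2)^{-1}.$$

This implies (28) and, by (24), $\omega_+\le2^ju_+$. Since $\Lambda\ge2^{4j^2}$, the additional hypothesis holds whenever

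$$X/|1-u|\le2^{j^2/2+O(j)}.\tag{31}$$

Positions in $\mathcal A$ satisfy (31), so (25) and (29) prove all the claims for $\mathcal A$.

For a passage from $\mathcal B_l$, we compare the states with the model sequence

$$\tilde u_i=2^iu,\qquad\tilde X_0=X,\qquad\tilde X_{i+1}=\tilde X_i\tilde u_i/(1-\tilde u_i).$$

For $i<l$ we have $\tilde u_i\le0.6$. Since $(2^lu)^l\asymp1$ and $\prod_{i<l}(1-\tilde u_i)\asymp1$, we get $\tilde X_l\asymp2^{-l(l+1)/2}X$. The numbers $\tilde u_i\tilde X_i^2$ decrease up to $i=l-1$ and change by a bounded factor in the last step. Therefore

$$2^jj^{-2}\lesssim\tilde u_i\tilde X_i^2\lesssim uX^2\lesssim j^22^{-4j/5}4^{-j}\Lambda\qquad(0\le i\le l).$$

Suppose that the true values are within ten percent of the model and that $\omega\le2^ju$. By (25) and (29), the next step then follows the model recursion with relative error $O(j^22^{-4j/5})$. Over at most $2j$ steps, the relative errors in $u$ and $X$ accumulate to $O(j^42^{-4j/5})$. The bound on $\omega$ persists by (30) when $l=2j$, and by (31) when $l=j$. Induction on the step now proves the claims. □

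We join the passages with the Poincaré–Miranda theorem [12]. It states that a continuous map from a box in $\mathbb R^d$ to $\mathbb R^d$ has a zero if, for each $i$, its $i$th component is negative on one of the two faces perpendicular to the $i$th axis and positive on the other. This use of it follows the method of covering relations in dynamical systems [13].

**Theorem 3** *There is an absolute constant $K$ such that the following holds for all $\kappa\ge K$ and $0<\epsilon\le1/K$. On some quadratic with condition number at most $\kappa$ and dimension $O(N_*)$, MLSTT+ has a run with*

$$|\rho_0|\le e^{-N_*/K},\qquad\rho_k=0\quad(k\ge1),$$

*in which $f(x_k)>\epsilon f(x_0)$ for all $k\le\kappa\ln(1/\epsilon)/K$.*

*Proof* Fix a sufficiently large absolute $j$, which also fixes $\Lambda$. Put $\mu=\Lambda/\kappa$, and let $n$ be the largest even integer with $2n\psi\le\ell/2$.

We first construct a run that completes any prescribed number $I$ of passages. Consider the sequence of rectangles

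$$\mathcal R_0,\mathcal R_1,\mathcal R_2,\ldots=\mathcal P,\ \mathcal B_{2j},\ \mathcal A,\ \mathcal B_j,\ \mathcal A,\ \mathcal B_j,\ \ldots.$$

To *reset* a state to a position $(X',u')$, keep $h$ and the sign of $\xi$, set $|\xi|=X'\|h\|$ and $q=(u'-1)/\xi$, and multiply $w$ by $u'/u$. A reset is continuous and preserves $\omega/u$. It does nothing if the state already has that position.

Take points $Y_i\in\mathcal R_i$ for $0\le i\le I$, and fix $Y_{I+1}\in\mathcal R_{I+1}$. Lemma 6 with parameters $Y_0$ produces a state, whose position we call $\Phi_0$. For $i=1,\dots,I$ in turn, reset the current state to $Y_i$, perform the passage from $\mathcal R_i$, and call the resulting position $\Phi_i$. By Lemmas 6 and 7, these positions are well defined and continuous in $(Y_0,\dots,Y_I)$.

Each coordinate of $\Phi_i$ lies below its range in $\mathcal R_{i+1}$ when $Y_i$ is on one side of $\mathcal R_i$, and above that range when $Y_i$ is on the opposite side. This holds whatever the other points are, as the following values show.

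| Rectangle | Pair of opposite sides | Values after the passage |
|---|---|---|
| $\mathcal P$ | $X=j^{\pm2}H_{2j}$ | $X'\asymp j^{\pm2}H_{2j}$ |
| $\mathcal P$ | $4^ju=j^{\pm1}$ | $4^ju'\asymp j^{\pm1}$ |
| $\mathcal B_l$ | $X=j^{\pm1}H_l$ | $X'\asymp j^{\pm1}2^{j/2}$ |
| $\mathcal B_l$ | $2^lu=1\pm1/j$ | $u'=1\pm1/j+O(2^{-j/2})$ |
| $\mathcal A$ | $u-1=j^{\pm2}2^{-j(j+1)/2}$ | $X'\asymp j^{\mp2}H_j$ |
| $\mathcal A$ | $2^{-j/2}X=\frac12$ and $1$ | $2^ju'\sim2$ and $\frac12$ |

The two coordinates of $\Phi_i$ use different pairs of sides. So the Poincaré–Miranda theorem gives points with $\Phi_i=Y_{i+1}$ for all $i\le I$. For these points no reset changes the state, and we have a true run of MLSTT+. We take $I\ge\kappa\ell+2$.

Next, we prove that this run is slow. Constants may now depend on the fixed number $j$. We have $n\asymp N_*$, so Lemma 5 gives the required bounds on $\rho_0$ and on the dimension.

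Let $n'=n+3+2j$ be the index at which the first passage from $\mathcal A$ starts. By (6),

$$s_k=\frac{\gamma_kE_k}{E_{k-1}}s_{k-1}-\frac{E_k}{G_k}g_k .$$

The coefficients are bounded for $n\le k\le n'$, and $\|\Pi g_k\|\le2\mu\|\Pi x_k\|$. For small $\mu$, Lemma 5(c) therefore gives

$$\|\Pi x_{n'}\|\ge\tfrac12\|\Pi x_n\|,\qquad\|\Pi s_{n'}\|\lesssim\sqrt\mu\,\|\Pi x_{n'}\|.$$

For the remaining steps of the passages, put $J_k=\|h_k\|^2\|\Pi p_k\|/u_k$. By Lemma 7, $J_k\asymp\|\Pi s_k\|$. By (29), $u_{k+1}\ge\|h_{k+1}\|^2/G_{k+1}$. Combining this with (6) and (28), we find a constant $a>0$ such that

$$J_{k+1}\le(1-a)J_k+2\mu\|\Pi x_{k+1}\| .$$

Let $\iota_k=J_k/\|\Pi x_k\|$. Then $\iota_{n'}\lesssim\sqrt\mu$ and $\|\Pi x_{k+1}\|\ge(1-O(\iota_k))\|\Pi x_k\|$. For small $\mu$, induction shows that $\iota_k\lesssim\sqrt\mu$ and

$$\iota_{k+1}\le(1-a/2)\iota_k+2\mu .$$

Hence $\sum_{i=n'}^{k}\iota_i\lesssim\sqrt\mu+\mu k$. By Lemma 5(c) and the choice of $n$,

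$$F_k\ge\mu\|\Pi x_k\|^2\gtrsim e^{-O(\mu k)}e^{-2n\psi}F_0\ge e^{-O(k/\kappa)}\sqrt\epsilon\,F_0 .$$

For $k<n'$, monotonicity gives $F_k\ge F_{n'}\gtrsim\sqrt\epsilon\,F_0$. When $K$ is large, these bounds exceed $\epsilon F_0$ for all $k\le\kappa\ell/K$. □

Let $N(\kappa,\epsilon,\sigma)$ be the largest number of iterations that MLSTT+ can need to reach $f(x_k)\le\epsilon f(x_0)$. The maximum is over all dimensions, all quadratics with condition number at most $\kappa$, all starting points and all runs with tolerance $\sigma$.

**Corollary 1** *There is an absolute constant $K$ such that, for $\kappa\ge K$ and $0<\epsilon\le1/K$,*

$$N(\kappa,\epsilon,\sigma)\asymp\begin{cases}\sqrt\kappa\,\ln(1/\epsilon),&0\le\sigma\le\epsilon^{0.06\sqrt\kappa},\\[2pt] \kappa\ln(1/\epsilon),&\epsilon^{\sqrt\kappa/K}\le\sigma\le1/3.\end{cases}$$

*Proof* The second line follows from Lemma 2 and Theorem 3. In the first line, the upper bound is Theorem 1. The lower bound is classical for linear CG, and it also follows from the construction in Theorem 2 with $\delta=0$. □

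## 5 Conclusion

On quadratics of unrestricted dimension, for large $\kappa$ and small $\epsilon$, the convergence theorem for MLSTT+ in [1] can be strengthened to the linear CG bound only when the stepsizes are correct to $\Omega(\sqrt\kappa\ln(1/\epsilon))$ digits. That order of accuracy is also sufficient. LSTT+ needs only $O(\ln(\kappa/\epsilon))$ digits, so the difference is caused by the replacement of $y_{k-1}$ with $z_{k-1}$.

The constant $\vartheta$ is exact for the orthogonality of consecutive gradients. For the iteration count, we have located the threshold only up to a constant factor in the exponent, and we do not know whether Theorem 3 holds with every exponent below $\vartheta$. Its constant $K$ is very large and its starting points are specially chosen. It therefore limits worst-case guarantees and does not conflict with the experiments in [1].
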